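# A one-identity proof of the consistency conditions of the improved unreconstructed variance criterion

Claude

*Autonomous unpublished manuscript*

**Keywords:** Principal component analysis; Selection criteria; Unreconstructed variance

## Abstract

Mnassri, El Adel and Ouladsine showed that their improved unreconstructed variance (IUV) criterion is minimal at the correct dimension of a principal component model when an invertible correlation matrix satisfies two conditions. One concerns the gap below the significant eigenvalues, and the other concerns their spread. This paper derives that theorem from one scalar identity, which treats undersized and oversized models together. The gap condition is unchanged, and the spread condition is relaxed by an additive constant that cannot be improved. The same lines prove the corresponding theorems of Valle, Li and Qin for the variance of reconstruction error (VRE). The insensitivity of the VRE to one added quasi-independent variable is obtained by continuity, in the limit of vanishing correlations and under the original assumption that the new component directly follows the retained ones. Exact examples show that the minimum need not be unique when the conditions are not strict.

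## 1. Introduction

Process monitoring by principal component analysis (PCA) splits the measurement space into a model subspace and a residual subspace. The split is fixed by the number of retained principal components (PCs). With too few PCs, normal variation is treated as residual. With too many, the redundancy between sensors is lost.

The rules for choosing this number fall into several families [1]. Some inspect the eigenvalues or test their equality. Others minimize an information criterion [2] or rely on cross-validation [3,4]. The family considered here asks how well each variable can be reconstructed from the others. Dunia and Qin [5,6] introduced the variance of reconstruction error (VRE), and Valle, Li and Qin [7] gave conditions that place its minimum at the correct dimension. Mnassri, El Adel and Ouladsine [8,9] applied the same construction to the inverse correlation matrix. This gives the improved unreconstructed variance (IUV), designed to retain the nearly independent variables that the VRE overlooks.

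The main result of [9] is the consistency of the IUV under two eigenvalue conditions [9, Section 4.3, Eqs. (80) and (81)]. Consistency means here that, for a given matrix, the criterion is minimal at the correct dimension. It is not a large-sample statement. The proof in [9], which is the only one we know, uses two different arguments on the two sides of the minimum. A second result, on the limitation of the VRE, is derived in [9, Appendix A] through three cases of approximate block-matrix calculation.

The objective of this paper is to prove both results more simply. One identity replaces the two arguments for consistency and gives a stronger theorem. A continuity argument replaces the block-matrix calculation. No result from the literature is used in the proofs, apart from elementary linear algebra and analysis. The other criteria compared in [9] are not discussed.

Section 2 writes the unreconstructed variance in scalar form, and Section 3 recalls the known statements. Section 4 contains the proposed proof. Section 5 gives exact examples, and Section 6 concludes. The limitation of the VRE is proved in Appendix A.

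## 2. PCA-based reconstruction and properties

### 2.1. PCA principle

Let $\boldsymbol\Sigma$ be the positive definite covariance or correlation matrix of $m$ process variables. Write

$$\boldsymbol\Sigma=\mathbf P\,\mathrm{diag}(\lambda_1,\dots,\lambda_m)\,\mathbf P^T,\qquad \lambda_1\ge\dots\ge\lambda_m>0, \tag{1}$$

with $\mathbf P$ orthogonal. We call $\mathbf P$ an *ordered eigenvector matrix*. If some eigenvalues are repeated, one such matrix is fixed. The number of significant PCs is denoted by $q$, with $1\le q\le m-1$.

### 2.2. Unreconstructed variance

Both criteria apply one construction to different matrices. Let $\mathbf S$ be the covariance matrix of a centred vector $\mathbf y\in\mathbb R^m$, with diagonal entries $S_{ii}>0$, eigenvalues $d_1\ge\dots\ge d_m\ge0$ and orthonormal eigenvectors $\mathbf g_1,\dots,\mathbf g_m$. A model with $k$ PCs has the residual projector $\tilde{\mathbf Z}_k=\sum_{a>k}\mathbf g_a\mathbf g_a^T$. With $\boldsymbol\zeta_i$ the $i$th coordinate vector, put

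$$w_{i,a}=(\boldsymbol\zeta_i^T\mathbf g_a)^2,\qquad r_{i,k}=\boldsymbol\zeta_i^T\tilde{\mathbf Z}_k\boldsymbol\zeta_i=\sum_{a>k}w_{i,a}. \tag{2}$$

The $i$th variable is *reconstructible* at $k$ if $r_{i,k}>0$. In that case $\|\tilde{\mathbf Z}_k(\mathbf y-f\boldsymbol\zeta_i)\|$ is smallest for $f=\boldsymbol\zeta_i^T\tilde{\mathbf Z}_k\mathbf y/r_{i,k}$. The variance of this correction is the unreconstructed variance

$$v_{i,k}=\frac{\boldsymbol\zeta_i^T\tilde{\mathbf Z}_k\mathbf S\tilde{\mathbf Z}_k\boldsymbol\zeta_i}{r_{i,k}^2}=\frac1{r_{i,k}^2}\sum_{a>k}w_{i,a}d_a. \tag{3}$$

We set $v_{i,k}=+\infty$ when $r_{i,k}=0$, which excludes the models in which some variable cannot be reconstructed. The quantity to be minimized over $k\in\{1,\dots,m-1\}$ is

$$J_{\mathbf S}(k)=\sum_{i=1}^m\frac{v_{i,k}}{S_{ii}}. \tag{4}$$

When $r_{i,k}>0$, the product $r_{i,k}v_{i,k}$ is a weighted mean of $d_{k+1},\dots,d_m$. Hence

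$$d_m\le r_{i,k}v_{i,k}\le d_{k+1}. \tag{5}$$

## 3. Overview of the two selection criteria

### 3.1. Variance of reconstruction error criterion

#### 3.1.1. Principle and consistency of the VRE criterion

The VRE retains the number $\ell$ of PCs that minimizes $\mathrm{VRE}_{\boldsymbol\Sigma}(\ell)=J_{\boldsymbol\Sigma}(\ell)$. According to [7], as restated in [9, Theorem 2], the minimum is attained at $q$ if, for every $i$,

$$\lambda_q\ge\Big(1+\frac{r_{i,\ell}}{r_{i,q}}\Big)\lambda_{q+1}\quad(\ell<q),\qquad\quad \frac{\lambda_{q+1}}{\lambda_m}\le\frac{r_{i,q}}{r_{i,\ell}}\quad(\ell>q). \tag{6}$$

The white noise version [9, Theorem 1] concerns the case $\lambda_{q+1}=\dots=\lambda_m=\sigma^2$. It states that $\mathrm{VRE}_{\boldsymbol\Sigma}(\ell)\ge\mathrm{VRE}_{\boldsymbol\Sigma}(q)$ for all $\ell>q$, and that $q$ is a minimizer if $\lambda_q-\sigma^2\ge(r_{i,\ell}/r_{i,q})\sigma^2$ for all $i$ and all $\ell<q$.

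#### 3.1.2. Limitation of the VRE criterion

Let $\boldsymbol\Sigma$ be a correlation matrix for which the VRE selects $q$. Adding one quasi-independent variable gives the correlation matrix

$$\mathbf M=\begin{bmatrix}\boldsymbol\Sigma&\boldsymbol\epsilon\\ \boldsymbol\epsilon^T&1\end{bmatrix} \tag{7}$$

with $\boldsymbol\epsilon$ small. Assuming that the new variable supplies the $(q+1)$th PC, Appendix A of [9] concludes that the VRE still selects $q$. The new component is therefore missed.

### 3.2. Improved unreconstructed variance criterion

#### 3.2.1. Principle of the IUV criterion

For a correlation matrix $\boldsymbol\Sigma$, the criterion is $\mathrm{IUV}_{\boldsymbol\Sigma}(\kappa)=J_{\boldsymbol\Sigma^{-1}}(\kappa)$. The vectors $\mathbf g_a$ are the columns of $\mathbf P$ in reverse order, and $d_a=1/\lambda_{m+1-a}$. A minimizer $\kappa$ corresponds to a model of the original data with $m-\kappa$ PCs.

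#### 3.2.2. Consistency conditions of the IUV criterion

Let $r_{i,\kappa}$ now refer to $\boldsymbol\Sigma^{-1}$. The main result of [9] states that the minimum is attained at $\kappa=m-q$ if every $i$ satisfies the *gap condition*

$$\lambda_q\ge\Big(1+\frac{r_{i,\kappa}}{r_{i,m-q}}\Big)\lambda_{q+1}\qquad(\kappa<m-q) \tag{8}$$

and the *spread condition*

$$\frac{\lambda_1}{\lambda_q}\le\frac{r_{i,m-q}}{r_{i,\kappa}}\qquad(\kappa>m-q). \tag{9}$$

These are Eqs. (81) and (80) of [9]. They presuppose that all variables are reconstructible at $m-q$. In [9], Eq. (9) is also imposed at $\kappa=m-q$, where it forces $\lambda_1=\lambda_q$. That case will not be needed, nor will the case $\ell=q$ of Eq. (6).

## 4. Proposed proof

### 4.1. Motivation and principle

When the model size changes, the sum in Eq. (3) changes by a block of terms, and the denominator changes by a difference of two squares. Both changes involve the same weights. Fix a variable, drop the index $i$, and let $s<t$ with $r_t>0$. By Eqs. (2) and (3),

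$$r_s^2v_s-r_t^2v_t=\sum_{a=s+1}^tw_ad_a,\qquad r_s^2-r_t^2=(r_s+r_t)\sum_{a=s+1}^tw_a.$$

Subtracting $v_t$ times the second equality from the first gives

$$\boxed{\;r_s^2\,(v_s-v_t)=\sum_{a=s+1}^tw_a\Big[d_a-\Big(1+\frac{r_s}{r_t}\Big)r_tv_t\Big].\;} \tag{10}$$

Each consistency condition simply fixes the sign of the brackets.

### 4.2. Consistency of the general criterion

**Theorem 1.** *Let $\mathbf S$ be as in Section 2.2, and let all variables be reconstructible at $p$. Then $J_{\mathbf S}(k)\ge J_{\mathbf S}(p)$ in each of the following cases:*

*(a) $k<p$, and $d_p\ge(1+r_{i,k}/r_{i,p})\,d_{p+1}$ for all $i$;*

*(b) $k>p$, and $d_{p+1}\le(1+r_{i,p}/r_{i,k})\,d_m$ for all $i$ with $r_{i,k}>0$.*

*If the assumed inequalities are strict, so is the conclusion.*

**Proof.** If some $r_{i,k}$ vanishes, then $J_{\mathbf S}(k)=+\infty>J_{\mathbf S}(p)$. Otherwise, let $s<t$ be the numbers $k,p$ in increasing order. By Eq. (5), every bracket in Eq. (10) is

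$$\text{at least}\quad d_t-\Big(1+\frac{r_s}{r_t}\Big)d_{t+1}\qquad\text{and at most}\quad d_{s+1}-\Big(1+\frac{r_s}{r_t}\Big)d_m.$$

In case (a), $t=p$ and the lower bound is nonnegative. In case (b), $s=p$ and the upper bound is nonpositive. Either way $v_{i,k}\ge v_{i,p}$. Divide by $S_{ii}$ and sum over $i$. Under strict hypotheses, $v_{i,k}>v_{i,p}$ whenever $w_{i,t}>0$, and this holds for some $i$ because $\mathbf g_t\ne\mathbf 0$. ∎

### 4.3. Consistency of the IUV and VRE criteria

**Corollary 1 (main theorem of [9], with a weaker hypothesis).** *Let $\boldsymbol\Sigma$ be a positive definite correlation matrix, with all variables reconstructible at $m-q$ for $\boldsymbol\Sigma^{-1}$. Suppose that every $i$ satisfies Eq. (8) and*

$$\frac{\lambda_1}{\lambda_q}\le1+\frac{r_{i,m-q}}{r_{i,\kappa}}\qquad(\kappa>m-q,\ r_{i,\kappa}>0). \tag{11}$$

*Then $\mathrm{IUV}_{\boldsymbol\Sigma}$ attains its minimum at $m-q$. This minimizer is unique if the inequalities (8) and (11) are strict.*

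**Proof.** Apply Theorem 1 with $\mathbf S=\boldsymbol\Sigma^{-1}$ and $p=m-q$, so that $d_p=1/\lambda_{q+1}$, $d_{p+1}=1/\lambda_q$ and $d_m=1/\lambda_1$. ∎

Eq. (9) implies Eq. (11) with strict inequality, so Corollary 1 contains the result of Section 3.2.2. Moreover, Eq. (11) holds for any eigenvectors as soon as $\lambda_1\le2\lambda_q$.

**Corollary 2 (theorems of [7]).** *If all variables are reconstructible at $q$ for $\boldsymbol\Sigma$, both statements of Section 3.1.1 hold. The second condition in Eq. (6) can be relaxed to $\lambda_{q+1}/\lambda_m\le1+r_{i,q}/r_{i,\ell}$.*

**Proof.** Apply Theorem 1 with $\mathbf S=\boldsymbol\Sigma$ and $p=q$. For white noise, $d_{p+1}=d_m=\sigma^2$. Condition (b) is then automatic, and (a) is the stated condition on $\lambda_q-\sigma^2$. ∎

**Remark 1 (relation to earlier arguments).** The bounds (5) appear in [9, Eqs. (71) and (72)], and case (a) is in substance the estimate behind [9, Eqs. (77)–(79)]. The simplification consists in keeping the comparison as an exact identity, so that it can be read in both directions. This removes the separate argument for $\kappa>m-q$, which compares two bounds and thereby loses the term $1$ in Eq. (11). We take the statements of [7] from [9] and have not examined the arguments of [7,8]. The algebra in Eq. (10) is that of adding uncorrelated terms to a weighted average. Meng and Xie [10] discuss the related fact that extra data can worsen a least squares estimate.

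**Remark 2 (other assertions of [9, Section 4.3]).** Eq. (70) of [9] says that $r_{i,k}v_{i,k}$ is nonincreasing in $k$ wherever it is defined. This is immediate, since deleting the largest value from a weighted mean cannot raise the mean. The IUV is also said there to have a single minimum. A minimum exists because the candidates are finitely many, but it need not be unique (Section 5.1).

### 4.4. Effect of a quasi-independent variable

Let $\boldsymbol\Sigma$ be a positive definite correlation matrix, and write $\mathbf P=[\hat{\mathbf P}\ \ \tilde{\mathbf P}]$, where $\hat{\mathbf P}$ has $q$ columns. The assumption made in [9, Eq. (A.4)], written as a limit, is the following.

**Hypothesis 1.** *The positive definite matrices $\mathbf M_n$ have the form (7) with $\boldsymbol\epsilon_n\to\mathbf 0$, and their ordered eigenvector matrices converge, up to column signs, to*

$$\begin{bmatrix}\hat{\mathbf P}&\mathbf 0&\tilde{\mathbf P}\\ \mathbf 0^T&1&\mathbf 0^T\end{bmatrix}. \tag{12}$$

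**Theorem 2.** *Under Hypothesis 1, for $1\le\ell,\kappa\le m$,*

$$\mathrm{VRE}_{\mathbf M_n}(\ell)\to\begin{cases}1+\mathrm{VRE}_{\boldsymbol\Sigma}(\ell),&\ell\le q,\\ +\infty,&\ell>q,\end{cases} \tag{13}$$

$$\mathrm{IUV}_{\mathbf M_n}(\kappa)\to\begin{cases}1+\mathrm{IUV}_{\boldsymbol\Sigma}(\kappa),&\kappa\le m-q,\\ +\infty,&\kappa>m-q.\end{cases} \tag{14}$$

*Consequently, the following hold for all large $n$.*

*(a) If $q$ minimizes $\mathrm{VRE}_{\boldsymbol\Sigma}$ with a finite value, every minimizer of $\mathrm{VRE}_{\mathbf M_n}$ is at most $q$ and minimizes $\mathrm{VRE}_{\boldsymbol\Sigma}$. In particular, if $q$ is the only minimizer for $\boldsymbol\Sigma$, the VRE still retains $q$ PCs.*

*(b) If all variables are reconstructible at $m-q$ for $\boldsymbol\Sigma^{-1}$, and Eq. (8) holds strictly for all $i$, then $m-q$ is the only minimizer of $\mathrm{IUV}_{\mathbf M_n}$. The IUV thus retains $q+1$ PCs.*

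The proof is in Appendix A. Part (a) is the limitation of the VRE found in [9]. Part (b) needs no spread condition. It makes precise, for one added variable, the comment in [9] that quasi-independent variables ease that condition.

## 5. Illustrative examples

### 5.1. Example 1: sharpness and ties

Take $m=4$ and $q=2$, and let the $\mathbf g_a$ be the columns of

$$\mathbf G=\frac12\begin{bmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{bmatrix}.$$

All weights equal $1/4$. For any positive $d_a$, the matrix $\mathbf G\,\mathrm{diag}(1/d_a)\,\mathbf G^T$ has a constant diagonal, so a multiple of it is a correlation matrix. For that matrix,

$$\mathrm{IUV}(\kappa)=\frac{64\sum_{a>\kappa}d_a}{(4-\kappa)^2\sum_ad_a}. \tag{15}$$

Eqs. (8), (9) and (11) become $d_2\ge\frac52d_3$, $d_3\le2d_4$ and $d_3\le3d_4$, respectively.

**Table 1.** Exact values of the IUV in Example 1.

| Case | $(d_1,d_2,d_3,d_4)$, up to scale | IUV(1) | IUV(2) | IUV(3) |
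|---|---|---|---|---|
| A | (18, 15, 5, 2) | 176/45 | 14/5 | 16/5 |
| B | (16, 12, 3, 1) | 32/9 | 2 | 2 |
| C | (7, 5, 2, 2) | 4 | 4 | 8 |
| D | (18, 9, 7, 2) | 32/9 | 4 | 32/9 |

Case A satisfies the hypotheses of Corollary 1 but violates Eq. (9). The corollary is therefore strictly stronger than the result of [9].

In case B, Eq. (11) is an equality, and any small increase of $d_3$ moves the minimum to $\kappa=3$. In case C, Eq. (8) is an equality, and any small decrease of $d_2$ moves it to $\kappa=1$. Hence the constant $1$ can be neither raised in Eq. (11) nor lowered in Eq. (8).

Case C also shows a tie under Eqs. (8) and (9). Case D shows that, without conditions, the criterion can have two separated minima.

### 5.2. Example 2: an added variable

Take two standardized variables with correlation $\rho\in(0,1)$, and let $q=1$. Add a third variable with $\boldsymbol\epsilon\to\mathbf 0$. The limiting eigenvalues $1+\rho$, $1$, $1-\rho$ are distinct, so Hypothesis 1 holds. Both criteria tend to $5-4\rho$ at the argument $1$ and to $+\infty$ at the argument $2$. The VRE therefore retains one PC and the IUV retains two. Eq. (9) does not explain this choice: for the limiting matrix and the first variable, it would require $1+\rho\le1$.

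The position of the new component in Hypothesis 1 matters. Let $\boldsymbol\Sigma$ be the correlation matrix with eigenvectors $\mathbf G$ and eigenvalues $(100,10,1,1)/28$. Its VRE values are proportional to $4/3$, $1/2$ and $1$, so two PCs are selected. Only one eigenvalue exceeds $1$, so an added quasi-independent variable supplies the second PC. Eq. (13), applied with $1$ in place of $q$ (see Remark 3), shows that the VRE then retains only one PC.

## 6. Conclusions

The consistency theorems for the IUV and the VRE both follow from the sign of the brackets in Eq. (10). This proof keeps the gap condition, relaxes the spread condition by the best possible additive constant, and gives uniqueness under strict inequalities. Under Hypothesis 1, the effect of a quasi-independent variable on either criterion is found by evaluating that criterion at exact independence. The conditions are sufficient ones for a given matrix, and sampling error has not been considered.

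## Appendix A. Proof of the limitation of the VRE criterion and of its IUV counterpart

**Proof of Theorem 2.** Let $(\mathbf S_n,\mathbf S,p)$ be $(\mathbf M_n,\boldsymbol\Sigma,q)$ for the VRE and $(\mathbf M_n^{-1},\boldsymbol\Sigma^{-1},m-q)$ for the IUV. In both cases $\mathbf S_n$ tends to the positive definite matrix $\mathbf S_\infty=\mathrm{diag}(\mathbf S,1)$. By Hypothesis 1, the ordered eigenvectors converge up to sign. The $(p+1)$th tends to $\boldsymbol\zeta_{m+1}$, and the others tend to those of $\mathbf S$, extended by a zero entry.

The weights, the eigenvalues and the diagonal entries thus converge. Each $v_{i,k}$ then converges to its value for $\mathbf S_\infty$. If $r_{i,k}$ has a positive limit, this follows from Eq. (3). If $r_{i,k}\to0$, the lower bound in Eq. (5) gives $v_{i,k}\to+\infty$, because the smallest eigenvalue has a positive limit. Hence $J_{\mathbf S_n}(k)\to J_{\mathbf S_\infty}(k)$.

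For $\mathbf S_\infty$, the added variable has all its weight on the $(p+1)$th eigenvector, whose eigenvalue is $1$. It contributes $1$ to Eq. (4) if $k\le p$, and $+\infty$ if $k>p$. The other variables have no weight on that eigenvector, so together they contribute $J_{\mathbf S}(k)$ when $k\le p$. This proves Eqs. (13) and (14).

There are finitely many candidates $k$. So, when the limit has a finite minimum, every minimizer of $J_{\mathbf S_n}$ minimizes the limit once $n$ is large. This gives (a). In (b), $J_{\mathbf S}(p)$ is finite and Theorem 1(a) gives $J_{\mathbf S}(k)>J_{\mathbf S}(p)$ for $k<p$. Thus $p=m-q$ is the only minimizer of the limit, and $(m+1)-p=q+1$ PCs are retained. ∎

**Remark 3 (when Hypothesis 1 is automatic).** Suppose that $\lambda_q>1>\lambda_{q+1}$ and $\boldsymbol\epsilon_n\to\mathbf 0$. By compactness of the orthogonal group, the ordered eigenvector matrices of $\mathbf M_n$ have a convergent subsequence. Its limit is an ordered eigenvector matrix of $\mathrm{diag}(\boldsymbol\Sigma,1)$, for which $1$ is a simple eigenvalue in position $q+1$. Up to signs, the limit therefore has the form (12) for some choice of $\mathbf P$.

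It follows that, if $q$ is the unique minimizer of $\mathrm{VRE}_{\boldsymbol\Sigma}$ with a finite value for every choice of $\mathbf P$, the VRE retains $q$ PCs for all sufficiently small $\boldsymbol\epsilon$. Indeed, a sequence of exceptions tending to zero would have a subsequence contradicting Theorem 2. Part (b) extends in the same way. When the $\lambda_a$ are distinct, there is only one $\mathbf P$ to check.

**Remark 4 (rate of divergence).** For $\ell>q$, let $r=r_{m+1,\ell}>0$ be the residual weight of the added variable. Eq. (A.27) of [9] writes the divergent term as $1/r$. By Eq. (3), the exact term is $\mu/r$, where $\mu$ is a weighted mean of the residual eigenvalues of $\mathbf M$. The order $1/r$ is therefore correct, and the factor $\mu$ does not affect the conclusion.
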